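# Inverting planar and minor-free SDD matrices to high accuracy in nearly-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm whose input is a positive definite, symmetric diagonally dominant $n\times n$ matrix $A$ whose graph has no $K_h$ minor, bounds on its spectrum with ratio $\kappa$, and an accuracy $\epsilon$. With high probability it returns matrices $X,Y$ such that
$$(1-\epsilon)A^{-1}\preceq XY^\top\preceq A^{-1}.$$
Each row of $X$ and $Y$ has $\mathrm{poly}(h,\log(n\kappa/\epsilon))$ non-zero entries. The expected number of real arithmetic operations is $n\cdot\mathrm{poly}(h,\log(n\kappa/\epsilon))$.

For planar graphs with polynomially bounded weights and relative error $1/\mathrm{poly}(n)$, we can therefore count spanning trees in nearly-linear time. After nearly-linear preprocessing we can also report any effective resistance in polylogarithmic time. Small separators do not suffice for such a factorization: on subgraphs of a two-layer grid it can require $\Omega(n^{3/2}/\log n)$ non-zero entries.

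## 1 Introduction

A symmetric diagonally dominant (SDD) system can be solved in nearly-linear time, at a cost proportional to the number of digits requested [ST04, KMP10]. Many computations need more than a few solutions. They ask for the diagonal of the inverse, for entries that are not known in advance, or for the determinant. An iterative solver provides these either one column at a time or through random sampling, whose cost is polynomial in $1/\epsilon$.

When many digits are needed, the standard tool is still Gaussian elimination. For planar matrices, nested dissection takes $O(n^{3/2})$ operations and writes the inverse as a product of two matrices with $O(\sqrt n)$ entries per row. For the Laplace equation in the plane, the fast multipole method needs only polylogarithmically many numbers per point. That method relies on coordinates and on the smoothness of the Green's function. A weighted planar graph comes with neither.

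We show that planarity and diagonal dominance are enough. The inverse of a planar, positive definite SDD matrix has an approximate factorization whose row sparsity is polylogarithmic in the dimension, the condition number and $1/\epsilon$. It can be found in nearly-linear time. The algorithm uses no embedding and works for every excluded minor.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and outlines the method. Sections 5 and 6 construct a preconditioner that respects the topology of the graph. Sections 7 and 8 turn the resulting iterative method into an explicit inverse. Section 9 proves the lower bound, and the Appendix assembles the algorithm.

## 2 Preliminaries

A symmetric matrix $A$ is SDD if $A_{vv}\ge\sum_{u\ne v}|A_{uv}|$ for all $v$. Its graph $G=(V,E)$ has an edge for each non-zero off-diagonal pair. We write $A\preceq B$ if $B-A$ is positive semi-definite, and $\|x\|_A^2=x^\top Ax$. Products, squares and inequalities of vectors are entrywise.

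Throughout, $A$ is scaled so that $I\preceq A\preceq\kappa I$ with $\kappa$ known, $G$ has no $K_h$ minor for a known $h\ge3$, and $0<\epsilon<1/2$. Such a graph has $O(nh\sqrt{\log h})$ edges [Tho84]. Time is counted in exact real operations, including square roots and draws from the exponential and Cauchy distributions. Put
$$\tau=\lceil C\ln(nh\kappa/\epsilon)\rceil$$
for a large absolute constant $C$. The notation $\tilde O(\cdot)$ hides a factor $(h\tau)^{O(1)}$.

An event is *unlikely* if its probability is $e^{-\Omega(\tau)}$. We will exclude $\tilde O(n^2)$ unlikely events. For large $C$, none of them occurs with probability at least $1-1/n$, and this is what "with high probability" means below. The algorithms report failure if a stated size bound is exceeded.

**The double cover** [Gre96]. The graph $\hat G$ has two copies $v,v'$ of each vertex, and the following edges:

- $uv$ and $u'v'$, of weight $|A_{uv}|$, if $A_{uv}<0$;
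- $uv'$ and $u'v$, of weight $A_{uv}$, if $A_{uv}>0$ and $u\ne v$;
- $vv'$, of weight $\frac12(A_{vv}-\sum_{u\ne v}|A_{uv}|)$, if this number is positive.

Let $w$ be these weights and $L$ the Laplacian of $\hat G$. Then $L(x,-x)=(Ax,-Ax)$, and weighted degrees are at most $\kappa$. Exchanging the two copies is an automorphism, which we call the *mirror*. Identifying them projects connected sets of $\hat G$ to connected sets of $G$.

For a vector $x$ on $\hat G$ define $\Gamma(x)(v)=\sum_u w_{uv}(x_u-x_v)^2$. Expanding the square gives
$$\Gamma(x)=2x\,(Lx)-L(x^2),\qquad \mathbf 1^\top\Gamma(x)=2x^\top Lx. \tag{1}$$
For edge lengths $\ell$ we similarly write $\Gamma(\ell)(v)=\sum_u w_{uv}\ell(uv)^2$.

**Resolvents.** Let $J=1+\lceil\log_2\kappa\rceil\le\tau$. For $1\le j\le J$ put
$$\sigma_j=2^{J-j},\qquad M_j=L+\sigma_jI,\qquad P_j=\sigma_jM_j^{-1}.$$
Thus $\sigma_1\ge\kappa$ and $\sigma_J=1$. Each $P_j$ is a symmetric stochastic matrix, and $M_{j+1}^{-1}=(I+P_{j+1})M_j^{-1}$. Hence, for a vector $\mu\ge0$ and a number $B$,
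$$M_j^{-1}\mu\le B\quad\Longrightarrow\quad M_i^{-1}\mu\le B\ \text{ for } i\le j,\quad\text{and}\quad M_{j+1}^{-1}\mu\le2B. \tag{2}$$

**Random shifts.** Take a graph with non-negative edge lengths and shortest-path distance $d$. Give every vertex $c$ an independent exponential variable $t_c$ of mean one. Define the *scores* $s_c(v)=t_c-d(c,v)$ and $s(v)=\max_c s_c(v)$. Then $s\ge0$, and within a component all these functions are 1-Lipschitz.

**Lemma 2.1** ([MPX13, MPVX15]). *Fix $v$, a number $a>0$ and an integer $k\ge1$. The probability that more than $k$ vertices $c$ have $s_c(v)\ge s(v)-a$ is at most $(1-e^{-a})^k$.*

**Proof.** Condition on the $(k+1)$-st largest score and on the set of $k$ vertices above it. Their excesses over that score are independent, and each dominates an exponential variable by memorylessness. All $k$ excesses must be at most $a$. ∎

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. We count a vertex as its own ancestor and descendant. Every connected subgraph has a unique vertex that is an ancestor of all its vertices.

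## 3 Prior work on explicit inverses and related graph problems

The solver of Koutis, Miller and Peng [KMP10] takes expected time $O(m\log^2n\log(1/\epsilon))$, up to powers of $\log\log n$, on an SDD matrix with $m$ non-zeros. It returns $x$ with $\|x-A^+b\|_A\le\epsilon\|A^+b\|_A$. We use this statement as a black box. The factor $\log^2n$ was later reduced to a power of $\log\log n$ [JS21], and planar Laplacians have a linear-work solver [KM07]. These algorithms apply the inverse to a whole vector. They give no faster access to a single entry.

Nested dissection [Geo73, LRT79] factors a planar positive definite matrix in $O(n^{3/2})$ operations, or $n^{\omega/2+o(1)}$ with fast matrix multiplication. See [AY10] for excluded minors. The factorization gives the determinant and selected entries of the inverse [ET75]. Storing the inverse factor takes $O(n^{3/2})$ space and allows any entry to be read in $O(\sqrt n)$ time.

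Sampling applies to all graphs, at low accuracy. Spielman and Srivastava [SS08] give each vertex $O(\epsilon^{-2}\log n)$ numbers from which effective resistances can be read. The total size can be reduced to about $n/\epsilon$ [JS18]. Determinants of SDD matrices can be approximated in about $n^2\epsilon^{-2}$ time [DPPR17], and a recent algorithm counts spanning trees in about $m+n^{3/2}$ time for fixed accuracy [LY26].

Polylogarithmic dependence on $1/\epsilon$ is known for matrices that come from elliptic equations. The tools are multipole expansions [GR87], hierarchical matrices [BH03, Beb16] and multiscale Cholesky factors [SSO21]. These results assume a Euclidean domain. Their bounds generally grow polynomially with the contrast or the anisotropy of the coefficients. To our knowledge, no comparable result was known for arbitrary weighted planar graphs, even without a bound on the construction time.

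## 4 Our contribution

**Theorem 4.1.** *Let $A$ be an $n\times n$ SDD matrix with $I\preceq A\preceq\kappa I$ whose graph has no $K_h$ minor. In expected time $n\cdot\mathrm{poly}(h,\log(n\kappa/\epsilon))$ one can compute matrices $X,Y$ with $\mathrm{poly}(h,\log(n\kappa/\epsilon))$ non-zeros in each row such that, with high probability, $XY^\top$ is symmetric and*
$$(1-\epsilon)A^{-1}\preceq XY^\top\preceq A^{-1}.$$

The plan is to obtain the accuracy from an iterative method and then rewrite the whole iteration, exactly, as a product of two sparse matrices. There are three steps.

First we build a preconditioner $ZZ^\top$ whose columns are supported on connected sets at several levels. Each set can be crossed along a path that meets few sets of the same or a higher level. We call such a family *thin*.

The preconditioned iteration runs on a *host graph*, obtained from $G$ by adding a node for each column of $Z$. This graph may have large clique minors. Thinness nevertheless lets us delete a random set of nodes, containing each node with small probability, so that the remainder has a shallow elimination forest.

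Finally, we make the iteration depend polynomially on a scalar $x$. At $x=0$ it is the original iteration. At each of $x=1,\dots,Q$ one deletion set is switched off, so elimination is cheap. Interpolation recovers the value at $0$ without error.

The hypothesis on minors cannot be replaced by the existence of small separators.

**Theorem 4.2.** *For $n=2k^2$ with $k\ge50$, there is an SDD matrix with $I\preceq A\preceq n^3I$ whose graph is a subgraph of the $k\times k\times2$ grid and which has the following property. If every entry of $XY^\top-A^{-1}$ has absolute value at most $n^{-3}$, then $X$ and $Y$ have $\Omega(n^{3/2}/\log n)$ non-zeros in total.*

These graphs have $O(\sqrt n)$ separators, so the inverse factor from nested dissection is optimal for them up to a logarithm. They exclude $K_h$ for some $h=O(\sqrt n)$. A polynomial dependence on $h$ in Theorem 4.1 is therefore necessary.

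### 4.1 Implications for local queries and determinants

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, expected $\tilde O(n)$ preprocessing supports the following operations in $\tilde O(1)$ worst-case time each.*

1. *Report $(A^{-1})_{uv}$ with error at most $\epsilon\sqrt{(A^{-1})_{uu}(A^{-1})_{vv}}$.*
2. *Change an entry of a vector $b$, or report an entry of a vector $x$ satisfying $\|x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$.*

*With high probability, the answers are correct for all sequences of operations simultaneously.*

**Corollary 4.4.** *Under the same assumptions, $\ln\det A$ can be computed to additive error $\epsilon$, with high probability, in expected time $\tilde O(n)$.*

Consider a connected $K_h$-minor-free graph with weights in $[1,U]$. Deleting one row and column of its Laplacian leaves an SDD matrix with spectrum in $[n^{-2},2nU]$. Its determinant is the weighted number of spanning trees. Effective resistances are values $b^\top A^{-1}b$ where $b$ has at most two non-zeros. Both are therefore available to relative error $\epsilon$, with a dependence on $U$ and $\epsilon$ that is polynomial in $\log(U/\epsilon)$.

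## 5 Edge Lengths from Resolvents

We need a substitute for Euclidean distance at each scale $j$. Nearby vertices should have similar rows in $P_j$, and Lipschitz functions should have low energy. We obtain the distance from smoothed random vectors, in the spirit of bootstrap multigrid [BBKL11]. Cauchy variables detect $\ell_1$ distances, as in [Ind06]. Related energy estimates for hitting probabilities appear in [SRS18].

Let $\Lambda=128(1+\ln(32n))$.

> **Lengths**
>
> *Input:* the cover $\hat G$. *Output:* edge lengths $\ell_1,\dots,\ell_J$.
>
> 1. For each $j$, form a list $\mathcal Z_j$ by repeating the following $\tau$ times.
>    - Draw a vector $\xi$ of $2n$ independent standard Cauchy variables.
>    - Put $\xi^\pm=\min(\max(\pm\xi,0),32n)$ and $z^\pm=\min(8P_j\xi^\pm,\Lambda)$.
>    - Compute $z^+$ and $z^-$ to entrywise error $\kappa^{-1/2}$. Add the results and their mirror images to $\mathcal Z_j$.
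> 2. Return the lengths given by $\ell_j(uv)^2=\sum_{i\ge j}\sum_{\tilde z\in\mathcal Z_i}(\tilde z_u-\tilde z_v)^2$.

Since $M_j\succeq I$, solving to relative error $1/\mathrm{poly}(n\kappa)$ gives the required entrywise error. By [KMP10] the expected time is $\tilde O(n)$.

**Theorem 5.1.** *The lengths are invariant under the mirror and satisfy $\ell_1\ge\dots\ge\ell_J$. With high probability, for all $j$:*

*(a) if $u,v$ are at $\ell_j$-distance less than $2$, then $\|P_j(u,\cdot)-P_j(v,\cdot)\|_1\le1$;*

*(b) $M_j^{-1}\Gamma(\ell_j)\le O(\tau^4)$.*

**Proof.** Invariance and monotonicity hold by construction.

For (a), suppose the rows of $u$ and $v$ are at $\ell_1$ distance more than $1$, and consider one repetition. The difference $(P_j\xi)_u-(P_j\xi)_v$ is Cauchy with scale more than $1$. Its absolute value is thus at least $1$ with probability at least $1/2$.

Since $\Pr[|\xi_x|>t]\le1/t$, the truncation at $32n$ changes some entry with probability at most $1/16$. The same tail bound gives $\mathbb E[\xi^+_x+\xi^-_x]\le1+\ln(32n)$. By Markov's inequality, the truncation at $\Lambda$ acts at $u$ with probability at most $1/16$, and likewise at $v$.

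So with probability at least $5/16$, one of $z^+,z^-$ differs by at least $4$ between $u$ and $v$. Its computed version then differs by at least $2$. That vector changes by at most $\ell_j(e)$ along each edge $e$, so $u$ and $v$ are at distance at least $2$. It is unlikely that all $\tau$ repetitions fail.

For (b), let $z$ be one of the exact vectors at scale $i$, or its mirror image. It is the minimum of two vectors $y$ that satisfy $M_iy\ge0$. The off-diagonal entries of $M_i$ are non-positive, so $M_iz\ge0$. Using (1) and $0\le z\le\Lambda$,
$$\Gamma(z)=2z\,(M_iz)-M_i(z^2)-\sigma_iz^2\le M_i(2\Lambda z-z^2).$$
Multiplying by the non-negative matrix $M_i^{-1}$ gives $M_i^{-1}\Gamma(z)\le\Lambda^2$.

Weighted degrees are at most $\kappa$, so the computed vector satisfies $\Gamma(\tilde z)\le2\Gamma(z)+8$. Hence $M_i^{-1}\Gamma(\tilde z)\le2\Lambda^2+8$. By (2), the same bound holds with $M_j$ in place of $M_i$ for $j\le i$. Summing over at most $4\tau J$ vectors proves (b). ∎

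We will use part (b) through a weighted Poincaré inequality. For a vector $f$, define $\gamma_j\ge0$ by
$$\gamma_j(v)^2=\sum_uP_j(v,u)(f_v-f_u)^2.$$

**Lemma 5.2.** *If $\mu\ge0$ and $M_j^{-1}\mu\le B$, then every $f$ satisfies*
$$\mu^\top f^2\le B\,f^\top M_jf\qquad\text{and}\qquad\mu^\top\gamma_j^2\le2B\,f^\top Lf.$$

**Proof.** We drop the index $j$. The matrix $M^{-1}\mathrm{diag}(\mu)$ is non-negative with row sums at most $B$. Its eigenvalues are therefore at most $B$, which is the first inequality.

Put $g=Pf$, so that $Lg=\sigma(f-g)$. We have $\gamma^2=(f-g)^2+(P(f^2)-g^2)$. By (1),
$$M\big(P(f^2)-g^2\big)=\sigma(f-g)^2+\Gamma(g)\ge0.$$
Apply the first inequality to $f-g$, and take the inner product of the last display with $M^{-1}\mu$. Adding the results gives
$$\mu^\top\gamma^2\le B\left(\|f-g\|_M^2+\sigma\|f-g\|_2^2+2g^\top Lg\right).$$
The quadratic form in parentheses is diagonal in an eigenbasis of $L$. Its coefficient at the eigenvalue $\lambda$ is
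$$\lambda\,\frac{\lambda^2+2\sigma\lambda+2\sigma^2}{(\lambda+\sigma)^2}\le2\lambda.\qquad∎$$

## 6 A Thin Preconditioner

**Definition 6.1.** Let $(C_\alpha)$ be an indexed family of non-empty subsets of $V$, each with a non-negative integer *level*. Assume it includes a designated copy of every singleton at level $0$. The family is *$\theta$-thin* if, for every $\alpha$ and all $u,v\in C_\alpha$, some $u$–$v$ path in $G[C_\alpha]$ meets at most $\theta$ sets whose level is at least that of $\alpha$. Repeated sets are counted separately.

In particular, every vertex lies in at most $\theta$ sets.

A *partition of unity* $\Pi$ on $\hat G$ is a family of non-negative functions that sum to $\mathbf 1$. Their supports are its *cells*. We write $\Pi(v)$ for the probability vector of their values at $v$.

**Lemma 6.2.** *Given lengths $\ell$ on $\hat G$, one can compute in time $\tilde O(n)$ a partition of unity $\Pi$ such that, with high probability:*

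1. *every cell has a center that is joined to each of its vertices, inside the cell, by a path of length less than $\tau$;*
2. *every ball of radius $1$ meets at most $\tau$ cells;*
3. *$\|\Pi(u)-\Pi(v)\|_1\le8\tau\,\ell(uv)$ for every edge $uv$.*

**Proof.** Draw random shifts and put $\phi_c=\max(0,1+s_c-s)$. Note that $\sum_c\phi_c\ge1$. Discard the zero functions and divide the others by this sum.

Let $\phi_c(v)>0$, and let $u$ lie on a shortest path from $c$ to $v$. Then $s_c(u)=s_c(v)+d(u,v)$ and $s(u)\le s(v)+d(u,v)$, so $\phi_c(u)>0$. Also $d(c,v)<t_c+1$, and $t_c>\tau-1$ is unlikely. This proves property 1.

If the cell of $c$ meets the unit ball around $v$, then $s_c(v)>s(v)-3$. Property 2 follows from Lemma 2.1.

Along an edge $uv$, at most $2\tau$ of the $\phi_c$ change, each by at most $2\ell(uv)$. Normalizing at most doubles the $\ell_1$ difference, which proves property 3.

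One run of Dijkstra's algorithm finds $s$. A further run from each $c$, confined to its cell, finds $\phi_c$. Each vertex is expanded in at most $\tau$ of these runs. ∎

We combine these partitions into an additive multilevel preconditioner, following the general pattern of [BPX90, BM97].

> **ThinPreconditioner**
>
> *Input:* $\hat G$ and the lengths $\ell_j$. *Output:* a matrix $Z$ with $n$ rows.
>
> 1. Let $\Pi_0$ consist of the indicators of single vertices, and let $\Pi_{2J+1}=\{\mathbf 1\}$.
> 2. For $1\le j\le J$, apply Lemma 6.2 to $\tau\ell_j$ to get $\Pi_{2j-1}$, and to $\tau^2\ell_j$ to get $\Pi_{2j}$.
> 3. Put $r_i(v)=\sum_uw_{uv}\|\Pi_i(u)-\Pi_i(v)\|_1^2$ and $\mu_i=1+2r_{i-1}+2r_i$.
> 4. For $1\le i\le2J+1$, *layer $i$* consists of the non-zero products $\psi_e=\psi_\alpha\psi_\beta$ with $\psi_\alpha\in\Pi_{i-1}$ and $\psi_\beta\in\Pi_i$. Let $\omega_e$ be the sum of $\mu_i$ over the support of $\psi_e$.
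> 5. Let $\hat Z$ have the columns $\psi_e/\sqrt{\omega_e}$ from all layers. Return $Z=(I,\,-I)\hat Z/\sqrt{2(2J+1)}$.

**Theorem 6.3.** *ThinPreconditioner runs in time $\tilde O(n)$. With high probability,*
$$\chi^{-1}A^{-1}\preceq ZZ^\top\preceq A^{-1}$$
*for an explicit $\chi=O(\tau^{14})$, and each column of $Z$ is supported in its own member of an explicit $O(\tau^4)$-thin family.*

**Proof.** A vertex lies in the supports of at most $\tau^2$ products in each layer, which gives the running time. Write $M=M_J=L+I$.

*Upper bound.* Let $g=\sum_ec_e\psi_e$ be a combination from layer $i$. Let $c(v)^2$ be the sum of $c_e^2$ over the products that are non-zero at $v$. Then $g_v^2\le c(v)^2$. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. Hence
$$(g_u-g_v)^2\le\big(c(u)^2+c(v)^2\big)\big(\|\Pi_{i-1}(u)-\Pi_{i-1}(v)\|_1+\|\Pi_i(u)-\Pi_i(v)\|_1\big)^2.$$
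Summing over edges and vertices gives
$$g^\top Mg\le\sum_v\mu_i(v)c(v)^2=\sum_e\omega_ec_e^2.$$
By Cauchy–Schwarz over the layers, $\hat Z^\top M\hat Z\preceq(2J+1)I$. Equivalently, $\hat Z\hat Z^\top\preceq(2J+1)M^{-1}$.

*Lower bound.* Give $\Pi_i$ the scale $j(i)=\lceil i/2\rceil$ for $1\le i\le2J$, and set $j(0)=1$ and $j(2J+1)=J$. We have $r_0\le4\sigma_1$ and $r_{2J+1}=0$. For the other indices, Lemma 6.2 gives $r_i\le64\tau^6\,\Gamma(\ell_{j(i)})$. Consecutive scales differ by at most one. So Theorem 5.1(b) and (2) give a number $B=O(\tau^{10})$ with
$$M_j^{-1}\mu_i\le B\qquad\text{for } j\in\{j(i-1),j(i)\}. \tag{3}$$

Fix a vector $f$. We choose a value $a_\alpha$ for each cell of each $\Pi_i$, and vectors $\eta_i$, so that
$$(f_v-a_\alpha)^2\le\eta_i(v)\qquad\text{for all $v$ in the cell.} \tag{4}$$
For $i=0$ take the value of $f$ at the vertex, and $\eta_0=0$. For $i=2J+1$ take the value $0$, and $\eta_i=f^2$.

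For the remaining $i$ we use a pointwise gradient inequality of the type in [Haj96]. Let $j=j(i)$, and let $u,v$ share a cell of $\Pi_i$. Their $\ell_j$-distance is less than $2$. By Theorem 5.1(a), the measure $\min(P_j(u,\cdot),P_j(v,\cdot))$ has mass at least $1/2$. The triangle inequality in $L^2$ of this measure gives
$$|f_u-f_v|\le\sqrt2\,(\gamma_j(u)+\gamma_j(v)).$$
Let $a_\alpha=f_u$, where $u$ minimizes $\gamma_j$ over the cell. Then (4) holds with $\eta_i=8\gamma_j^2$.

The vectors $f^{(i)}=\sum_{\psi_\alpha\in\Pi_i}a_\alpha\psi_\alpha$ satisfy $f^{(0)}=f$ and $f^{(2J+1)}=0$. Moreover,
$$f^{(i-1)}-f^{(i)}=\sum_{\alpha,\beta}(a_\alpha-a_\beta)\psi_\alpha\psi_\beta.$$
So $f=\sum_ec_e\psi_e$ with $c_e=a_\alpha-a_\beta$. For $e$ in layer $i$, (4) gives $c_e^2\le2\eta_{i-1}(v)+2\eta_i(v)$ at every $v$ in the support of $\psi_e$. By (3) and Lemma 5.2,
$$\sum_e\omega_ec_e^2\le2\tau^2\sum_i\mu_i^\top(\eta_{i-1}+\eta_i)\le\Upsilon\,f^\top Mf,\qquad\Upsilon=64\tau^2(2J+1)B.$$
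Now take $f=M^{-1}b$. By Cauchy–Schwarz,
$$b^\top M^{-1}b=\sum_ec_e\,b^\top\psi_e\le\|\hat Z^\top b\|_2\,\big(\Upsilon\,b^\top M^{-1}b\big)^{1/2}.$$
Thus $M^{-1}\preceq\Upsilon\hat Z\hat Z^\top$.

The matrix $\frac12(I,-I)M^{-1}(I,-I)^\top$ equals $(A+I)^{-1}$, which lies between $\frac12A^{-1}$ and $A^{-1}$. The spectral claim follows with $\chi=2(2J+1)\Upsilon$.

*Thinness.* Every product has exactly one factor from an even-numbered partition $\Pi_{2j}$. Call the cell of this factor the *home* of the product. Let $C_e$ be the projection of the home to $G$, with level $j$. Add the designated singletons to this family.

For $j\ge1$, a cell of $\Pi_{2j}$ lies in a unit ball for the lengths $\tau\ell_j$. If $j<J$, it also lies in a unit ball for the smaller lengths $\tau\ell_{j+1}$. It therefore meets at most $\tau$ cells of each neighboring partition, and is the home of at most $2\tau$ products. This bound also holds for $j=0$.

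Let $u,v\in C_e$, where $e$ has level $j$. Lift them to the home of $e$. Join the lifts, inside the home, by a path of $\tau^2\ell_j$-length less than $2\tau$. If $j=0$, this path is a single vertex. Its projection contains a $u$–$v$ path in $G[C_e]$.

A set $C_{e'}$ meets the projection only if its home meets the lifted path or its mirror image. Fix a level $j'\ge\max(j,1)$. By monotonicity and mirror invariance, each of these two paths is covered by $2\tau+1$ unit balls for the lengths $\tau^2\ell_{j'}$. So they meet $O(\tau^2)$ homes of level $j'$, which account for $O(\tau^3)$ sets. Level $0$ is counted only when $j=0$, and then it contributes $O(\tau)$ sets. The total over all levels is $O(\tau^4)$. ∎

## 7 Shattering the Host Graph

The *host graph* $H$ of a $\theta$-thin family has a node for each member. The designated singletons are joined as in $G$. The designated singleton $\{v\}$ is also joined to every other member that contains $v$. We assume $\theta=\tilde O(1)$, so $H$ has size $\tilde O(n)$.

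**Theorem 7.1.** *Let $0<p<1$ with $1/p=\tilde O(1)$. In time $\tilde O(n)$ one can sample a set $W$ of nodes that contains each node with probability at most $p$. With high probability, the algorithm also returns an elimination forest of $H-W$ of depth $\tilde O(1)$.*

This is a form of fractional fragility [Dvo16], which generalizes Baker's layering technique [Bak94]. Removing a few exceptional nodes before cutting balls follows [PRS94, Dvo22]. Our proof adapts the comparison of congestion with crossings from [BLR10, Mat14], the subdivided cliques of [KL24], and the use of several breadth-first trees in [BKLLM25]. The additional difficulty is that disjoint paths of $H$ may cross when traced in $G$. Thinness controls these crossings.

Fix an integer $r\ge1$, and put
$$k=3\binom h2,\qquad\beta=\frac1{8k},\qquad q=6k^2\theta(2r+1).$$
Let $K$ be an induced subgraph of $H$ with $\nu$ nodes. A rooted tree in $K$ is *large* if it has depth at most $r$ and at least $(1-\beta)\nu$ nodes. A node is *heavy* in the tree if it has more than $\nu/q$ descendants. Each depth has fewer than $q$ heavy nodes, so a large tree has at most $(r+1)q$ of them.

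**Lemma 7.2.** *There are no $q$ large trees in $K$ such that each node is heavy in at most one of them.*

**Proof.** Suppose such trees exist. We construct a $K_h$ minor of $G$.

Fix a vertex $v_\alpha\in C_\alpha$ for every node $\alpha$. For every path $\pi=(\alpha_1,\dots,\alpha_s)$ of $H$, fix a *trace*. This is a walk in $G$ from $v_{\alpha_1}$ to $v_{\alpha_s}$ with one segment inside each $C_{\alpha_i}$, chosen as in Definition 6.1. It exists because consecutive sets intersect or are joined by an edge.

The *shadow* of $\pi$ consists of the nodes $\alpha'$ such that, for some $i$, the set $C_{\alpha'}$ meets the segment of $\alpha_i$ and has level at least that of $\alpha_i$. The shadow has at most $\theta s$ nodes. If two traces share a vertex, compare the levels of the two segments that contain it. This shows that one of the two paths has a node in the shadow of the other.

Let $F$ be $K_h$ with every edge subdivided twice, so that $F$ has $k$ edges. Independently assign a uniform node of $K$ to each vertex of $F$, and one of the $q$ trees, uniformly, to each edge. For an edge $e$, let $\pi_e$ be the path in its tree between the nodes assigned to its ends. If either node is missing from the tree, let $\pi_e$ be empty. Some path is empty with probability at most $2k\beta=1/4$.

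A fixed node $\alpha$ is heavy in the tree of $e$ with probability at most $1/q$. It lies on $\pi_e$ only if one of the two ends is its descendant. Hence $\Pr[\alpha\in\pi_e]\le3/q$.

If $e$ and $e'$ share no endpoint, then $\pi_e$ and $\pi_{e'}$ are independent. So $\pi_e$ meets the shadow of $\pi_{e'}$ with probability at most $3\theta(2r+1)/q$. The sum over all such ordered pairs is at most $1/2$.

There is therefore an outcome in which no path is empty and any two edges of $F$ without a common endpoint have disjoint traces. For each original vertex $i$ of $K_h$, let $B_i$ be the union of the traces of the edges of $F$ at $i$. These sets are connected and pairwise disjoint. The trace of the middle edge between $i$ and $j$ meets $B_i$ and $B_j$. It avoids every other $B_l$ and the traces of all other middle edges. Taking a minimal $B_i$–$B_j$ path inside each middle trace gives a $K_h$ minor. ∎

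Now set $d^*=1+\lceil\beta^{-1}\ln|V(H)|\rceil$, $\delta=p/d^*$ and $r=\lceil4\tau/\delta\rceil$. We call the following procedure on $H$, starting with $W=\emptyset$ and allowing at most $d^*$ levels of recursion.

> **Shatter**
>
> *Input:* an induced subgraph $K$ of $H$. *Output:* additions to $W$, and an elimination forest of $K-W$.
>
> 1. Put $S=\emptyset$.
> 2. If $K-S$ is non-empty, grow breadth-first trees to depth $r$ in $K-S$ from $\tau$ independent uniform roots. If one of them is large in $K$, add its heavy nodes to $S$ and repeat this step.
> 3. Give the edges of $K-S$ length $\delta/2$ and draw random shifts. Add to $W$ every node at which two scores are within $\delta$ of the maximum.
> 4. Recurse on the components of $K-S-W$.
> 5. Arrange $S$ in a path and attach the resulting forests below it.

**Proof of Theorem 7.1.** A node that is heavy in one tree is absent from all later trees. By Lemma 7.2, step 2 finds fewer than $q$ large trees, so $|S|\le(r+1)q^2$.

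We claim that, apart from unlikely events, every component in step 4 has fewer than $(1-\beta)\nu$ nodes. Suppose that adjacent nodes $u,v$ of $K-S$ have different maximizing centers $c,c'$. Then
$$s_{c'}(u)\ge s(v)-\delta/2\ge s(u)-\delta,$$
so $u\in W$. Each remaining component thus has a single maximizing center $c$. Unless $t_c>\tau$, which is unlikely, all its nodes are within $2\tau/\delta$ hops of $c$ in $K-S$. They are then within $r$ hops of each other.

If such a component had at least $(1-\beta)\nu$ nodes, each of them would be the root of a large tree. At least half the nodes of $K-S$ would then be such roots. An execution of step 2 in that situation misses all of them with probability at most $2^{-\tau}$. This proves the claim.

It follows that $d^*$ levels suffice. The output is an elimination forest of depth at most $d^*(r+1)q^2=\tilde O(1)$. The calls at one level have disjoint inputs, and each performs $\tilde O(1)$ graph searches. This gives the running time.

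Finally, a node takes part in at most $d^*$ calls. By Lemma 2.1, each call deletes it with conditional probability at most $\delta$. So it lies in $W$ with probability at most $p$, whether or not an unlikely event occurs. ∎

## 8 Inverting by Interpolation

A *linear circuit* is a directed acyclic graph of gates with weighted wires, in which each non-input gate computes the weighted sum of its predecessors. The $(v,u)$ entry of the matrix it computes is the sum, over paths from input $u$ to output $v$, of the product of the weights on the path.

We say that the circuit is *$D$-hosted* on $H$ if its gates are assigned to nodes so that:

- each node has at most $D$ gates;
- each directed path has at most $D$ gates;
- each wire joins gates at equal or adjacent nodes.

**Theorem 8.1 (Flattening).** *Let $H$ be as in Section 7, and let $R$ be computed by a given $D$-hosted circuit with $D=\tilde O(1)$. In time $\tilde O(n)$ one can find, with high probability, matrices $X,Y$ with $\tilde O(1)$ non-zeros per row such that $R=XY^\top$ exactly.*

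**Proof.** Run Shatter independently $Q=\tau D$ times with $p=1/(6D)$, obtaining $W_1,\dots,W_Q$. The expected number of these sets that contain a given node is at most $\tau/6$. By Chernoff's bound, this number reaches $\tau$ with probability at most $2^{-\tau}$. We may thus assume that every polynomial
$$f_\alpha(x)=\prod_{a:\ \alpha\in W_a}(1-x/a)$$
has degree less than $\tau$.

Modify the circuit by multiplying the value of every gate at $\alpha$, including input and output gates, by $f_\alpha(x)$. Let $R(x)$ be the resulting matrix. Then $R(0)=R$. A path has at most $D$ gates, so the entries of $R(x)$ have degree less than $Q$. As in polynomial secret sharing [Sha79], the values at $1,\dots,Q$ determine the value at $0$. Explicitly, the $Q$-th finite difference vanishes, so
$$R=\sum_{a=1}^Q(-1)^{a-1}\binom Qa R(a). \tag{5}$$

It remains to factor each $R(a)$. At $x=a$ all gates hosted in $W_a$ vanish, and we remove them. In the elimination forest of $H-W_a$, replace each node by a chain of its gates. This gives an elimination forest of depth $\tilde O(1)$ for the remaining circuit.

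Every input-output path has a unique gate $g$ that is an ancestor of all its gates. Define two vectors, using only paths that stay among the descendants of $g$:

- $y_g(u)$ is the total weight of the paths from input $u$ to $g$, including the multiplier of $g$;
- $x_g(v)$ is the total weight of the paths from $g$ to output $v$, excluding the multiplier of $g$.

The circuit is acyclic, so pairs of such paths correspond bijectively to the $u$–$v$ paths whose top gate is $g$. Therefore
$$R(a)=\sum_gx_gy_g^\top.$$
The entry $x_g(v)$ is non-zero only if $g$ is an ancestor of output $v$, and similarly for $y_g(u)$. Both factors thus have $\tilde O(1)$ non-zeros per row.

One forward pass and one backward pass through the descendants of $g$ compute $x_g$ and $y_g$. The circuit has $\tilde O(n)$ wires, and each is examined for $\tilde O(1)$ gates $g$. To finish, place the $Q$ factorizations side by side, with the coefficients from (5). ∎

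**Proof of Theorem 4.1.** Take $Z$ from Theorem 6.3, and let $H$ be the host graph of its thin family. Starting from $x_0=0$, perform $T=\lceil\chi\ln(1/\epsilon)\rceil$ steps of Richardson iteration:
$$g_t=b-Ax_t,\qquad y_t=Z^\top g_t,\qquad x_{t+1}=x_t+Zy_t.$$
Then $x_T=Rb$, where
$$A^{1/2}RA^{1/2}=I-\big(I-A^{1/2}ZZ^\top A^{1/2}\big)^T.$$
So $R$ is symmetric and $(1-\epsilon)A^{-1}\preceq R\preceq A^{-1}$.

Host the entries of $b$, $g_t$ and $x_t$ at the designated singletons. Host each entry of $y_t$ at the node of its column. This circuit is $(3T+1)$-hosted, and Theorem 8.1 applies. ∎

**Proof of Corollary 4.3.** An entry of $R$ is the inner product of two sparse rows. Its error bound follows from $0\preceq A^{-1}-R\preceq\epsilon A^{-1}$ and Cauchy–Schwarz. For the second operation, store $Y^\top b$ and let $x=Rb$. An update uses one row of $Y$, and a query uses one row of $X$. The spectral guarantee holds for every $b$. ∎

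**Proof of Corollary 4.4.** Choose a power of two $\sigma_-$ just below $\epsilon/(8n)$, and a power of two $\sigma_+$ just above $8n\kappa/\epsilon$. Since $I\preceq A\preceq\kappa I$, the quantity
$$n\ln\sigma_+-\int_{\sigma_-}^{\sigma_+}\mathrm{tr}\,(A+sI)^{-1}\,ds$$
is within $\epsilon/4$ of $\ln\det A$. Split the range into $O(\tau)$ intervals $[\sigma,2\sigma]$, and use the $\tau$-point Gauss rule on each.

For $\lambda\ge0$, the function $1/(\lambda+s)$ differs on $[\sigma,2\sigma]$ by at most $9^{-\tau}/\sigma$ from its Taylor polynomial of degree $2\tau-1$ at $3\sigma/2$. The rule integrates this polynomial exactly, and its weights are positive with sum $\sigma$. So its error on the trace is at most $2n9^{-\tau}$ per interval.

At each quadrature point, apply Theorem 4.1 to $(A+sI)/(1+s)$ with accuracy $\epsilon/(n\tau^2)$, and sum the diagonal. These approximations add at most $\epsilon/\tau^2$ per interval. For large $C$ the total error is at most $\epsilon$. There are $O(\tau^2)$ calls, so the union bound of Section 2 still applies. ∎

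## 9 A Lower Bound for Two-Layer Grids

We use Warren's theorem [War68]: $m$ real polynomials of degree at most $2$ in $t\le m$ variables realize at most $(8em/t)^t$ sign vectors in $\{\pm1\}^m$.

**Proof of Theorem 4.2.** Keep the $k$ horizontal paths in one layer of the grid and the $k$ vertical paths in the other. Let $L_0$ be their Laplacian with unit weights. Given $s\in\{\pm1\}^{k\times k}$, join horizontal path $i$ to vertical path $j$, where they cross, by an edge of weight $2+s_{ij}$. Let $L_1$ be the Laplacian of these edges, so that $\|L_1\|\le6$. Put
$$A=I+k^5L_0+k^{-3}L_1.$$
Then $I\preceq A\preceq n^3I$.

Let $N=(I+k^5L_0)^{-1}$, and let $\bar N$ be the matrix that averages over each path. A path on $k$ vertices has spectral gap at least $k^{-2}$, so $\|N-\bar N\|\le k^{-3}$. The resolvent identity gives
$$A^{-1}=N-k^{-3}NL_1N+k^{-6}NL_1A^{-1}L_1N.$$
Take $u$ on horizontal path $i$ and $v$ on vertical path $j$. Then $N_{uv}=0$ and $(\bar NL_1\bar N)_{uv}=-(2+s_{ij})/k^2$. Hence
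$$\big|(A^{-1})_{uv}-(2+s_{ij})k^{-5}\big|\le48k^{-6}.$$
Since $k\ge50$ and $n^{-3}<k^{-6}$, any factorization as in the theorem satisfies
$$\operatorname{sign}\big((XY^\top)_{uv}-2k^{-5}\big)=s_{ij}. \tag{6}$$

Suppose every $s$ admits such a factorization with at most $kt$ non-zeros, for an integer $1\le t\le k^2$. On each horizontal path choose the vertex with the sparsest row of $X$. On each vertical path choose the vertex with the sparsest row of $Y$. These $2k$ rows have at most $t$ non-zeros in total. After renumbering, they use only the first $t$ columns.

The positions of these entries can be listed in at most $(2kt)^t$ ways. For each list, (6) gives the signs of $k^2$ quadratic polynomials in $t$ variables. Warren's theorem yields
$$2^{k^2}\le(2kt)^t(8ek^2/t)^t=(16ek^3)^t.$$
Thus $t=\Omega(k^2/\log k)$, and some $s$ requires $\Omega(k^3/\log k)$ non-zeros. ∎

## 10 Comments / Extensions

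The exponents hidden in Theorem 4.1 are large, and the algorithm is not practical as stated. We count exact operations and have not carried out a rounding analysis. Formula (5) involves cancellation. Its coefficients and the gate multipliers inflate the weight of a path by at most $(2Q)^Q$, a number with $\tilde O(1)$ bits.

Our bounds depend on $\log\kappa$ through the number of scales, whereas the solver of [KMP10] has no such dependence. It would be natural to remove it, and to find the smallest possible power of $\log(1/\epsilon)$.

Sections 5 and 6 use the excluded minor only to bound the number of edges. Theorems 7.1 and 8.1 do not use diagonal dominance or symmetry. Any other class of minor-free systems that can be solved by a shallow circuit on a thin family would therefore have explicit sparse inverses as well. We do not know whether planar directed Laplacians form such a class.

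## References

- [AY10] N. Alon, R. Yuster. Solving linear systems through nested dissection. FOCS 2010.
- [Bak94] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. J. ACM, 1994.
- [BBKL11] A. Brandt, J. Brannick, K. Kahl, I. Livshits. Bootstrap AMG. SIAM J. Sci. Comput., 2011.
- [Beb16] M. Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. SIAM J. Math. Anal., 2016.
- [BH03] M. Bebendorf, W. Hackbusch. Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math., 2003.
- [BKLLM25] É. Bonnet, T. Korhonen, H. Le, J. Li, T. Masařík. Separator theorem for minor-free graphs in linear time. Preprint, 2025.
- [BLR10] P. Biswal, J. R. Lee, S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. J. ACM, 2010.
- [BM97] I. Babuška, J. M. Melenk. The partition of unity method. Int. J. Numer. Methods Eng., 1997.
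- [BPX90] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. Math. Comp., 1990.
- [DPPR17] D. Durfee, J. Peebles, R. Peng, A. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. FOCS 2017.
- [Dvo16] Z. Dvořák. Sublinear separators, fragility and subexponential expansion. European J. Combin., 2016.
- [Dvo22] Z. Dvořák. On weighted sublinear separators. J. Graph Theory, 2022.
- [ET75] A. Erisman, W. Tinney. On computing certain elements of the inverse of a sparse matrix. Comm. ACM, 1975.
- [Geo73] A. George. Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal., 1973.
- [GR87] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. J. Comput. Phys., 1987.
- [Gre96] K. Gremban. Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. PhD thesis, Carnegie Mellon University, 1996.
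- [Haj96] P. Hajłasz. Sobolev spaces on an arbitrary metric space. Potential Anal., 1996.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- [JS18] A. Jambulapati, A. Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA 2018.
- [JS21] A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. SODA 2021.
- [KL24] T. Korhonen, D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. SODA 2024.
- [KM07] I. Koutis, G. L. Miller. A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians. SODA 2007.
- [KMP10] I. Koutis, G. L. Miller, R. Peng. Approaching optimality for solving SDD linear systems. FOCS 2010.
- [LRT79] R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. SIAM J. Numer. Anal., 1979.
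- [LY26] R.-H. Li, Y. Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.
- [Mat14] J. Matoušek. Near-optimal separators in string graphs. Combin. Probab. Comput., 2014.
- [MPVX15] G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
- [MPX13] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [PRS94] S. Plotkin, S. Rao, W. Smith. Shallow excluded minors and improved graph decompositions. SODA 1994.
- [Sha79] A. Shamir. How to share a secret. Comm. ACM, 1979.
- [SRS18] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.
- [SS08] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC 2008.
- [SSO21] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Model. Simul., 2021.
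- [ST04] D. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.
- [Tho84] A. Thomason. An extremal function for contractions of graphs. Math. Proc. Cambridge Philos. Soc., 1984.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.

## Appendix: The Complete Algorithm

> **Invert**
>
> *Input:* an SDD matrix $A$ with $I\preceq A\preceq\kappa I$ whose graph has no $K_h$ minor, and an accuracy $\epsilon$.
>
> *Output:* the matrices $X,Y$ of Theorem 4.1.
>
> 1. Form the double cover and run Lengths.
> 2. Run ThinPreconditioner, and form the host graph $H$ of its thin family.
> 3. Write down the circuit for $T=\lceil\chi\ln(1/\epsilon)\rceil$ Richardson steps. Put $D=3T+1$ and $Q=\tau D$.
> 4. Run Shatter on $H$ independently $Q$ times with $p=1/(6D)$, and form the polynomials $f_\alpha$.
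> 5. For $a=1,\dots,Q$, multiply the gates at each node $\alpha$ by $f_\alpha(a)$. Use the $a$-th elimination forest to compute the vectors $x_g$ and $y_g$.
> 6. Over all $a$ and all gates $g$ hosted outside $W_a$, return the vectors $(-1)^{a-1}\binom Qa x_g$ as the columns of $X$, and the corresponding vectors $y_g$ as the columns of $Y$.
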